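\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\title{A Short Proof of Exponential Growth for Dropout Subnetworks:\\ Subcubes, Clusters, and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main counting theorem in Dhayalkar's combinatorial theory of dropout: a network with $d$ parameters and retain probability $p$ has $\Omega(2^{pd})$ subnetworks with small generalization gap. The proof masks the output layer and leaves every other bit free. For classifiers with at least two hidden layers, this gives $2^{d-O(\sqrt d)}$ such subnetworks. The count exceeds the claimed rate for every $p<1$ and needs no assumption about training. These subnetworks form a subcube, so they are also a connected cluster with effective resistance $O(1/d)$. For general losses the bound holds with high probability over the sample, and with one hidden layer it holds for an explicit range of $p$. Counterexamples show that the theorem is false if either qualification is deleted. The subnetworks we count are constant predictors, and we show that the theorem also becomes false if they are required to be accurate or to be distinct functions.
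\end{abstract}

\section{Introduction}

Dropout \cite{srivastava} trains a network through randomly masked copies of itself, and it is natural to ask how many of these copies generalize. Dhayalkar \cite{dhayalkar} places the $2^d$ masks on a hypercube and calls a mask generalizing if its test loss exceeds its training loss by less than $\epsilon$. That paper culminates in its Theorem~6, which asserts that there are $\Omega(2^{pd})$ generalizing masks. We take this to be its main theorem. It comes with qualitative claims that such masks form connected clusters of low resistance.

The derivation in \cite{dhayalkar} assumes that most sampled masks generalize. It then combines an earlier density theorem, concentration of measure and Stirling's formula to count about $2^{H(p)d}$ masks, where $H$ is the binary entropy. Passing from this count to $2^{pd}$ requires $H(p)\ge p$, which holds only for $p\le p_*\approx0.7729$. At the value $p=0.8$ used in that paper's experiments, $H(p)\approx0.722$. There are then too few masks of typical weight, even if all of them generalize, so a proof has to count other masks.

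Our argument is the following. \emph{Mask every parameter of the output layer. Whatever the remaining bits are, the network outputs zero. A classifier that outputs zero has the same loss on every example, so its gap is zero. In a wide network with two or more hidden layers, the remaining bits are more than a fraction $p$ of all the bits.}

This paper provides: (1) this proof, with explicit constants; (2) a connected low-resistance cluster, from the same construction; (3) a count and a cluster bound for the masks that dropout typically samples; and (4) counterexamples to the theorem in its unqualified form. Item (1) uses none of the others.

\section{Related Work}

Dropout is due to Srivastava et al.\ \cite{srivastava}. The subnetwork graph, the contribution score and the statement proved here come from \cite{dhayalkar}. The derivation given there is the only earlier one we know.

The mechanism behind our proof is familiar in pruning. Tanaka et al.\ \cite{tanaka} study the removal of an entire layer under the name \emph{layer collapse}. Vysogorets and Kempe \cite{vysogorets} study retained weights that have been disconnected and no longer affect the output.

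The same freedom has served as a proof device. Kuditipudi et al.\ \cite{kuditipudi} build low-loss paths by changing the incoming weights of neurons whose outgoing weights vanish. Closest to our count, Buzaglo et al.\ \cite{buzaglo} use such redundancy to show that many weight configurations of a wide network implement one narrow network. We apply this known idea to masks and to the zero function, and observe that it suffices for the theorem of \cite{dhayalkar}.

The supplementary results adapt textbook arguments: the Fourier basis of the cube \cite{odonnell}, Shannon's lower bound on the size of a likely set \cite[Chapter~3]{cover}, and the entropy proof of the edge-isoperimetric inequality \cite[Chapter~4]{blm}.

\section{Preliminaries and Conceptual Framework}

\subsection{Notation and the Subnetwork Graph}

Consider a fully connected network $f_\theta:\mathbb R^a\to\mathbb R^c$ with $L\ge1$ hidden layers of width $k$, an arbitrary activation $\sigma$, and an affine output layer. Its number of weights and biases is
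\begin{equation}\label{eq:d}
d=k(a+1)+(L-1)k(k+1)+c(k+1).
\end{equation}
As in the width experiments of \cite{dhayalkar}, the task fixes $a$ and $c$ while $k$ and $L$ vary. We also treat the reading in which the output layer has $k$ neurons too.

A mask $M\in\{0,1\}^d$ gives the subnetwork $f_{\theta\odot M}$. The graph $G$ joins two masks when they differ in one coordinate. Subnetworks are counted by their masks, as in \cite{dhayalkar}, so there are $2^d$ of them. We fix $0<p<1$ and write $\mu_p$ for the dropout distribution $\mathrm{Bernoulli}(p)^d$. We put $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, and $p_*$ is the solution of $H(p)=p$ in $(0,1)$.

\subsection{Contribution Score}

For a loss $\ell$, a data distribution $\mathcal D$ and a training set $(x_i,y_i)_{i=1}^n$, the \textbf{contribution score} of a predictor is its generalization gap,
\[
C(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(f(x),y)-\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).
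\]
For $\epsilon>0$, the generalizing subnetworks are
\[
\mathcal G_\epsilon=\{M\in\{0,1\}^d: C(f_{\theta\odot M})<\epsilon\}.
\]
We write $C(0)$ for the score of the predictor that is identically zero.

\section{Theoretical Results}

\subsection*{Lemma 1: Score of the Zero Predictor}

If $\ell(0,y)$ does not depend on the label $y$, then $C(0)=0$ for every distribution and every training set. For any loss with $s^2=\operatorname{Var}\ell(0,y)<\infty$, an i.i.d.\ training set satisfies $C(0)<\epsilon$ with probability at least $1-s^2/(n\epsilon^2)$.

\textit{See Appendix~\ref{app:lemma} for the proof.}

\textbf{Interpretation:} The first case covers softmax cross-entropy, the logistic and hinge losses, squared loss with one-hot or $\pm1$ labels, and classification error with ties broken uniformly. For classification, which is the setting of every learning experiment in \cite{dhayalkar}, the condition $C(0)<\epsilon$ is therefore automatic. In the second case it is a single event that does not involve the width, the depth or the weights.

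\subsection*{Theorem 1: Exponential Growth with Width and Depth}

Suppose that $C(0)<\epsilon$. Then for every parameter vector $\theta$,
\[
|\mathcal G_\epsilon|\ \ge\ 2^{\,d-c(k+1)}.
\]
Moreover, $|\mathcal G_\epsilon|\in\Omega(2^{pd})$ in each of the following cases.
\begin{enumerate}
\item[(i)] $L\ge2$ and $p$ is arbitrary. Here $|\mathcal G_\epsilon|\ge2^{pd}$ as soon as $(L-1)k\ge c/(1-p)$.
\item[(ii)] $L\ge1$ and $p\le(a+1)/(a+1+c)$. Here $|\mathcal G_\epsilon|\ge2^{-c}\,2^{pd}$ for every $k$.
\item[(iii)] The output layer has $c=k$ neurons, $\sigma(0)=0$, and $L$ and $p$ are arbitrary. Here $|\mathcal G_\epsilon|\ge2^{pd}$ as soon as $k\ge(a+2)/(1-p)$.
\end{enumerate}

\textit{See Appendix~\ref{app:main} for the proof.}

\textbf{Interpretation:} This is the bound of \cite[Theorem~6]{dhayalkar}, without the assumption that training succeeded. For $L\ge2$ we have $d\ge k^2$, so the exponent improves from $pd$ to $d-O(\sqrt d)$. The displayed inequality uses only that the last layer is affine with $k$ inputs. It therefore applies equally to convolutional and residual networks.

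\subsubsection*{Corollary 1.1: A Connected Cluster of Low Resistance}

Suppose that $C(0)<\epsilon$, and let $m=d-c(k+1)$. Then $\mathcal G_\epsilon$ contains an $m$-dimensional subcube of $G$ on which $C$ is constant. With unit resistors on the edges of this subcube alone, the effective resistance between any two of its vertices is at most $8/(m+1)$. In the whole graph $G$, the effective resistance between any two masks is at most $8/(d+1)$.

\textit{See Appendix~\ref{app:cluster} for the proof.}

\textbf{Interpretation:} One set of generalizing subnetworks is at once large, connected, of zero Dirichlet energy and of low resistance. Theorem~5 of \cite{dhayalkar} measures resistance in all of $G$, where it is small whether or not the two masks generalize.

\subsection*{Theorem 2: Subnetworks That Dropout Samples}

Let $A$ be any set of masks with $\mu_p(A)\ge1-\delta$, where $0\le\delta<1$, and let $q=\min(p,1-p)$. Then:
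\begin{enumerate}
\item[(i)] $|A|\ge2^{H(p)d-O(\sqrt d)}$, with an implied constant depending only on $p$ and $\delta$.
\item[(ii)] The subgraph induced by $A$ has a connected component with at least $2^{(1-\delta/q)H(p)d}$ vertices.
\end{enumerate}

\textit{See Appendix~\ref{app:typical} for the proof.}

\textbf{Interpretation:} This records what follows from the assumption in \cite{dhayalkar} that most sampled masks generalize. With $A=\mathcal G_\epsilon$, part (i) gives $\Omega(2^{pd})$ for every $p<p_*$, for any architecture and any loss. One may also take $A$ to be the masks that are both generalizing and accurate, whenever dropout samples them with probability at least $1-\delta$.

\subsection*{Theorem 3: Counterexamples to Stronger Statements}

Take $a=c=1$, ReLU activations, squared loss and $\epsilon=0.02$. For each item below there are a distribution, a training set of positive probability, and weights for each width $k$, such that $\mu_p(\mathcal G_\epsilon)\to1$ as $k\to\infty$ and the following holds.
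\begin{enumerate}
\item[(a)] $L=2$, $p=0.9$, $C(0)=1$, and $|\mathcal G_\epsilon|=o(2^{pd})$.
\item[(b)] $L=1$, $p=0.99$, $C(0)=0$, and $|\mathcal G_\epsilon|=o(2^{pd})$.
\item[(c)] $L=2$, $p=0.9$ and $C(0)=0$. The masks with test loss below $\epsilon^2$ have $\mu_p$-measure tending to $1$, but there are only $o(2^{pd})$ of them. All $2^d$ masks together define at most $k^2+1$ functions.
\end{enumerate}
In each case, for large $k$, the expected training loss under dropout is within $10^{-4}$ of the least training loss of any predictor.

\textit{See Appendix~\ref{app:counter} for the proof.}

\textbf{Interpretation:} Theorem~6 of \cite{dhayalkar} is printed with no condition on the loss, the sample or the depth. Parts (a) and (b) show that it is false in that generality, even when almost every sampled mask generalizes. Thus neither $C(0)<\epsilon$ nor $L\ge2$ can be deleted from Theorem~1(i). The same examples contradict the bound $\Omega(2^d)$ in Theorem~2 of \cite{dhayalkar}. Part (c) shows that the rate $2^{pd}$ cannot be guaranteed by counting only accurate subnetworks, or only distinct functions.

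\section{Numerical Comparison}

We trained no networks. Table~\ref{tab} evaluates the exponents for MNIST architectures in the range used by \cite{dhayalkar}, with $a=784$, $c=10$ and $p=0.8$. For these dimensions, Theorem~1(ii) covers every width and depth whenever $p\le785/795\approx0.987$.

\begin{table}[h]
\centering
\begin{tabular}{rrrrrr}
\toprule
$L$ & $k$ & $d$ & \textbf{Entropy count} $H(p)d$ & \textbf{Target} $pd$ & \textbf{Theorem 1}\\
\midrule
1 & 4 & 3,190 & 2,302 & 2,552 & 3,140\\
1 & 512 & 407,050 & 293,860 & 325,640 & 401,920\\
3 & 512 & 932,362 & 673,098 & 745,889 & 927,232\\
5 & 512 & 1,457,674 & 1,052,335 & 1,166,139 & 1,452,544\\
\bottomrule
\end{tabular}
\caption{Base-two exponents, rounded down. In every row the entropy count falls short of the target and Theorem~1 exceeds it.}
\label{tab}
\end{table}

\section{Conclusion}

The exponential number of generalizing subnetworks, and a large low-resistance cluster of them, both come from one subcube: the masks that remove the output layer. Since the argument works for any weights, the count says nothing specific about dropout training. A theory of that training would do better to bound the dropout probability of the accurate masks. Theorem~2 converts such a bound into statements about their number and connectivity.

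\section{Limitations}

Theorem~1 uses the definitions of \cite{dhayalkar}: masks act on individual parameters, masks rather than functions are counted, and generalizing means having a small gap. It does not address masks on whole neurons. We do not prove the unqualified statement, since Theorem~3 refutes it, and we do not claim that our range of $p$ for one hidden layer is optimal. Corollary~1.1 exhibits one cluster and does not say that all of $\mathcal G_\epsilon$ is connected. The weights in Theorem~3 are explicit near-minimizers of the dropout objective, and we do not show that a particular optimizer reaches them.

\begin{thebibliography}{9}

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{buzaglo}
G.~Buzaglo, I.~Harel, M.~S. Nacson, A.~Brutzkus, N.~Srebro, and D.~Soudry.
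How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers.
In \emph{ICML}, 2024.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{dhayalkar}
S.~R. Dhayalkar.
A combinatorial theory of dropout: Subnetworks, graph geometry, and generalization.
arXiv:2504.14762, 2025.

\bibitem{kuditipudi}
R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu, S.~Arora, and R.~Ge.
Explaining landscape connectivity of low-cost solutions for multilayer nets.
In \emph{NeurIPS}, 2019. arXiv:1906.06247.

\bibitem{odonnell}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{srivastava}
N.~Srivastava, G.~Hinton, A.~Krizhevsky, I.~Sutskever, and R.~Salakhutdinov.
Dropout: A simple way to prevent neural networks from overfitting.
\emph{Journal of Machine Learning Research}, 15:1929--1958, 2014.

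\bibitem{tanaka}
H.~Tanaka, D.~Kunin, D.~L.~K. Yamins, and S.~Ganguli.
Pruning neural networks without any data by iteratively conserving synaptic flow.
In \emph{NeurIPS}, 2020. arXiv:2006.05467.

\bibitem{vysogorets}
A.~Vysogorets and J.~Kempe.
Connectivity matters: Neural network pruning through the lens of effective sparsity.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2107.02306.

\end{thebibliography}

\appendix

\section{Appendix}

\subsection{Proof of Lemma 1}
\label{app:lemma}

The score $C(0)$ is the expectation of $\ell(0,y)$ minus its sample mean. If $\ell(0,y)$ is constant, the two agree. For an i.i.d.\ sample, $C(0)$ has mean $0$ and variance $s^2/n$, and Chebyshev's inequality gives the second claim. \qed

\subsection{Proof of Theorem 1}
\label{app:main}

Let $Z$ be the set of masks that vanish on the $c(k+1)$ parameters of the output layer. Every $M\in Z$ has $f_{\theta\odot M}\equiv0$, so its score is $C(0)<\epsilon$. Hence
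\[
|\mathcal G_\epsilon|\ge|Z|=2^{\,d-c(k+1)}.
\]
It remains to compare exponents using \eqref{eq:d}.

(i) If $(L-1)k\ge c/(1-p)$, then $c(k+1)\le(1-p)(L-1)k(k+1)\le(1-p)d$.

(ii) Since $d\ge k(a+1+c)$ and $1-p\ge c/(a+1+c)$, we have $c(k+1)\le(1-p)d+c$.

(iii) Mask the first-layer weights and all biases instead. Since $\sigma(0)=0$, every layer outputs zero. This fixes $k(a+L+1)\le kL(a+2)\le(1-p)Lk^2\le(1-p)d$ bits and leaves the others free. \qed

\subsection{Proof of Corollary 1.1}
\label{app:cluster}

The set $Z$ above is an $m$-dimensional subcube on which the score equals $C(0)$. The Laplacian $\mathcal L$ of the $m$-cube has the orthonormal eigenbasis $\chi_S(u)=2^{-m/2}(-1)^{\sum_{i\in S}u_i}$, indexed by $S\subseteq\{1,\dots,m\}$. The eigenvalue of $\chi_S$ is $2|S|$, because flipping bit $i$ negates $\chi_S$ exactly when $i\in S$. The effective resistance $\rho(u,v)=(e_u-e_v)^\top\mathcal L^{+}(e_u-e_v)$ therefore satisfies
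\[
\rho(u,v)=\sum_{S\ne\emptyset}\frac{(\chi_S(u)-\chi_S(v))^2}{2|S|}
\le\frac1{2^m}\sum_{j=1}^m\binom mj\frac2j
\le\frac4{2^m(m+1)}\sum_{j=1}^m\binom{m+1}{j+1}
\le\frac8{m+1}.
\]
The middle inequality uses $2/j\le4/(j+1)$. The same computation with $d$ in place of $m$ applies to $G$. \qed

\subsection{Proof of Theorem 2}
\label{app:typical}

Let $M\sim\mu_p$.

(i) The variable $-\log_2\mu_p(M)$ is a sum of $d$ i.i.d.\ terms with mean $H(p)$ and finite variance. By Chebyshev's inequality there is $K=K(p,\delta)$ such that $\mu_p(M)\le2^{-H(p)d+K\sqrt d}$ except with probability at most $(1-\delta)/2$. The masks in $A$ that satisfy this inequality have total mass at least $(1-\delta)/2$. Hence $|A|\ge\frac{1-\delta}2\,2^{H(p)d-K\sqrt d}$.

(ii) Partition the cube into the components of $A$ and the singletons outside $A$. Let $Y$ be the part containing $M$, and let $N\ge1$ be the size of the largest component of $A$. Write $M_{-i}$ for $M$ with bit $i$ omitted, and $\mathbb H$ for Shannon entropy in bits. By the chain rule, and because conditioning does not increase entropy,
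\[
\log_2N\ \ge\ \mathbb H(M\mid Y)\ \ge\ \sum_{i=1}^d\mathbb H(M_i\mid M_{-i},Y).
\]
Let $E_i$ be the event that both completions of $M_{-i}$ lie in $A$. For a value of $M_{-i}$ outside $E_i$, the conditional probability that $M\notin A$ is at least $q$. Thus $\Pr(E_i)\ge1-\delta/q$. For a value in $E_i$, the two completions are adjacent and lie in the same component, so $M_i$ is still $\mathrm{Bernoulli}(p)$ given $M_{-i}$ and $Y$. Each summand is therefore at least $(1-\delta/q)H(p)$. \qed

\subsection{Proof of Theorem 3}
\label{app:counter}

In all three examples the input is always $x=1$, and $z=f_{\theta\odot M}(1)$ denotes the output.

\paragraph{Part (a).} Let $y=2$ with probability $3/4$ and $y=0$ otherwise. Take a training set of size two with one example of each label, an event of probability $3/8$. The test loss is $z^2-3z+3$ and the training loss is $1+(z-1)^2$, so the score is $1-z$.

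Here $d=k^2+4k+1$. Set all biases to $0$, the weights of both hidden layers to $1$, and the output weights to $1/(p^3k^2)$. If $U_i$, $W_{ij}$ and $V_j$ are the mask bits of the three layers of weights, then
\[
z=\frac1{p^3k^2}\sum_{i,j=1}^kU_iW_{ij}V_j.
\]
Under $\mu_p$ we have $\mathbb Ez=1$. Two summands are independent unless they share $i$ or share $j$, which happens for at most $2k^3$ ordered pairs. So $\operatorname{Var}z\le2/(p^6k)$. It follows that $\mu_p(\mathcal G_\epsilon)\to1$, and that the expected training loss tends to the minimum value $1$.

A mask in $\mathcal G_\epsilon$ has $z>0.98$. With $p=0.9$ this forces $|W|:=\sum_{i,j}W_{ij}>0.98\cdot0.729\,k^2>0.7k^2$. The number of such binary matrices is at most
\[
\sum_{W\in\{0,1\}^{k\times k}}2^{|W|-0.7k^2}=3^{k^2}2^{-0.7k^2}\le2^{0.885k^2}.
\]
Thus $|\mathcal G_\epsilon|\le2^{0.885k^2+4k+1}=o(2^{0.9d})$.

\paragraph{Part (b).} Let $y=-1$ with probability $3/4$ and $y=1$ otherwise, and again take one training example of each label. The test loss is $z^2+z+1$ and the training loss is $z^2+1$, so the score is $z$.

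Here $d=3k+1$. Give each hidden neuron incoming weight $1$, bias $-1$ and outgoing weight $1/k$, with mask bits $U_j$, $B_j$ and $V_j$ respectively. Set the output bias to $0$. Then
\[
z=\frac1k\sum_{j=1}^kU_j(1-B_j)V_j.
\]
Under $\mu_p$ with $p=0.99$, we have $\mathbb Ez=p^2(1-p)<0.01$ and $\operatorname{Var}z\le1/k$. So $\mu_p(\mathcal G_\epsilon)\to1$, and the expected training loss is below $1+10^{-4}$ for large $k$.

Exactly one of the eight values of $(U_j,B_j,V_j)$ makes the $j$th summand equal to $1$, and the other seven make it $0$. A mask in $\mathcal G_\epsilon$ has $z<0.02$, so
\[
|\mathcal G_\epsilon|\le\sum_{M\in\{0,1\}^d}8^{\,k(0.02-z)}=2\cdot8^{0.02k}\Bigl(7+\frac18\Bigr)^k\le2^{2.9k+1},
\]
where we used $\log_27.125<2.84$. Since $pd>2.97k$, this is $o(2^{pd})$.

\paragraph{Part (c).} Use the network of part (a) with the constant label $y=1$. Both losses equal $(z-1)^2$, so every score is zero. Since $\mathbb E(z-1)^2\to0$, the expected training loss tends to $0$, and the masks with test loss below $\epsilon^2$ have measure tending to $1$. Each of them has $z>0.98$, so by the count in part (a) there are $o(2^{pd})$ of them. Finally, every subnetwork is the function $x\mapsto z\max(x,0)$, where $p^3k^2z$ is an integer between $0$ and $k^2$. \qed

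\end{document}
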